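# A SHORT PROOF OF THE CAPACITY SCALING BOUND FOR THE CONSTRAINED MAXIMUM FLOW PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the constrained maximum flow problem, one seeks a flow of greatest value among those that cost at most a budget $D$. Ahuja and Orlin showed that $O(m \log M)$ shortest path computations with nonnegative lengths suffice, where $m$ is the number of arcs and $M$ bounds the network size and the data. Their result covers linear integer costs with integer or infinite capacities, and convex costs that are linear between consecutive integers with finite integer capacities. We give a simpler proof that treats both cases at once. Every arc has its own step size, and halving one step takes at most one shortest path computation. Rounding a path decomposition then shows that each scaling phase needs at most $m$ further augmentations. The proof needs no count of node excesses, no expanded network, and no assumption that the network is connected or that the budget is binding.

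## 1. INTRODUCTION

Let $G=(N,A)$ be a directed network with $n$ nodes, $m$ arcs, a source $s$ and a sink $t$. Parallel arcs and loops are allowed. A *flow* is a vector $x\in\mathbb R^A$ that satisfies mass balance at every node other than $s$ and $t$. Its *value* $v(x)$ is the net inflow at $t$.

Each arc $a$ has bounds $l_a\le 0\le u_a$ and a cost function $C_a$, which we set to $+\infty$ outside $[l_a,u_a]$. The usual problem has $l_a=0$; negative lower bounds arise only in Section 5. The constrained maximum flow problem is

$$\text{maximize } v(x) \quad\text{over all flows } x \text{ with }\quad C(x):=\sum_{a\in A}C_a(x_a)\le D. \tag{1}$$

We call a flow *affordable* if $C(x)\le D$. Such a flow automatically respects the bounds. Subtracting constants from the costs and from $D$, we take $C_a(0)=0$. The linear case is $C_a(z)=c_az$ on $[0,u_a]$.

We first solve (1) under three assumptions.

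**Assumption 1 (Convexity).** *The finite bounds are integers, and each $C_a$ is finite and convex on $[l_a,u_a]$ and linear between consecutive integers.*

**Assumption 2 (Finite capacities).** *There is an integer $U\ge1$ with $u_a-l_a\le U$ for every arc $a$.*

**Assumption 3 (Nonnegative costs).** *$D\ge0$, and $C(x)\ge0$ for every flow $x$.*

Section 5 removes Assumption 3 and, for linear integer costs, Assumption 2. An arithmetic operation or an evaluation of $C_a$ takes unit time. We write $S(n,m)\ge n+m$ for the time of a single-source shortest path computation with nonnegative lengths on $n$ nodes and $O(m)$ arcs. In time bounds, $\log z$ means $\log_2\max\{2,z\}$.

The problem goes back to Fulkerson [1959], who studied how to spend a budget on extra capacity. Binary search reduces the linear case to logarithmically many minimum cost flow problems; see Holzhauser, Krumke and Thielen [2016] for a more general version. That reduction can exploit fast but intricate algorithms, such as those of Chen et al. [2022] and Wice [2026]. Ahuja and Orlin [1993] showed that for capacity scaling the extra logarithmic factor can be avoided. We reprove all three of their bounds, obtaining both an optimal integer flow and an optimal real flow in each case:

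- $O(m\log D\;S(n,m))$ for nonnegative linear integer costs, when every directed path from $s$ to $t$ has positive cost (Theorem 2, which is also their Theorem 2);
- $O(m\log U\;S(n,m))$ for convex costs under Assumptions 1 and 2 (Theorem 3, which contains their Theorem 3);
- $O(m\log M\;S(n,m))$ for linear integer costs of any sign, with integer or infinite capacities (Theorem 4).

The proof of Ahuja and Orlin begins each phase by saturating all violating arcs. It then counts and routes the resulting excesses, using a connectivity assumption. It bounds the growth of the flow value by an induction over capacity increases. Convex costs need a second development, with linearized costs, implicit parallel arcs and a refinement step quoted from Ahuja, Magnanti and Orlin [1993].

Two changes shorten this. First, we give each arc its own step and halve the steps one at a time. A comparison of five numbers justifies each halving for any convex cost, and the arc itself guarantees that a repair path exists (Lemma 3). Second, we replace the induction by a single rounding (Lemma 4). Nothing is quoted without proof except, in Theorem 4, elementary facts about vertices of polyhedra and total unimodularity.

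We keep the outline of Ahuja and Orlin: in each phase, refine the flow and then spend the remaining budget. Capacity scaling is due to Edmonds and Karp [1972], and its convex form to Minoux [1986]. The potential update comes from Edmonds and Karp and from Tomizawa [1971]. Repairing one arc by a cycle through it is the out-of-kilter idea of Fulkerson [1961], and it is familiar in scaling algorithms; see Sokkalingam, Ahuja and Orlin [2000]. Sign-preserving decompositions are a standard tool in proximity arguments, as in Hochbaum and Shanthikumar [1990]. Our contribution is the short proof assembled from these ideas. Çalışkan [2009] wrote a note on the Ahuja–Orlin algorithm, and Çalışkan [2008, 2012] gave other algorithms for the linear case. We have not been able to consult those three papers, and our comparisons are with the 1993 working paper.

## 2. RELATIONSHIP TO MINIMUM COST FLOWS

Given node potentials $\pi$, define the *reduced cost* of an arc $a=(i,j)$ and the *price* $\lambda$ by

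$$C_a^\pi(z)=C_a(z)+(\pi(j)-\pi(i))\,z,\qquad \lambda=\pi(s)-\pi(t).$$

By mass balance, every flow $y$ satisfies

$$C(y)=\sum_{a\in A}C_a^\pi(y_a)+\lambda\,v(y). \tag{2}$$

The algorithm stores a vector $x$, potentials $\pi$, and a *step* $\delta_a>0$ for each arc. We call arc $a$ *stable* if $C_a^\pi(x_a)$ is finite and

$$C_a^\pi(x_a)\le C_a^\pi(x_a-\delta_a),\qquad C_a^\pi(x_a)\le C_a^\pi(x_a+\delta_a).$$

A *$\Delta$-flow* is a flow of finite cost whose entries are integer multiples of $\Delta$.

**Lemma 1.** *If $x$ is a $\Delta$-flow and every arc is stable with step $\Delta$, then*

$$C(y)\ge C(x)+\lambda\,(v(y)-v(x)) \tag{3}$$

*for every $\Delta$-flow $y$. If $\Delta=1$, then (3) holds for every flow $y$.*

**Proof.** By convexity, $x_a$ minimizes $C_a^\pi$ over the multiples of $\Delta$. If $\Delta=1$, it does so over all reals, since $C_a^\pi$ is linear between integers. Now compare (2) for $y$ and for $x$. ♦

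## 3. SHORTEST PATH AUGMENTATIONS

For each arc $a=(i,j)$, the *residual network* has a forward copy from $i$ to $j$ and a backward copy from $j$ to $i$. Their respective lengths are

$$\frac{C_a^\pi(x_a+\delta_a)-C_a^\pi(x_a)}{\delta_a}\qquad\text{and}\qquad\frac{C_a^\pi(x_a-\delta_a)-C_a^\pi(x_a)}{\delta_a}.$$

Copies of infinite length are omitted. Thus stability says that all lengths are nonnegative. To *augment* $\theta$ units along a path is to add $\theta$ to $x_a$ on its forward copies and subtract $\theta$ on its backward copies. Figure 1 gives the two procedures that we need.

```
procedure path(p, q);
begin
    compute the distances d(·) from p in the residual network;
    if d(q) = ∞ then return "none";
    let P be a simple shortest path from p to q;
    for every node i do π(i) := π(i) − min{d(i), d(q)};
    return P;
end;

procedure halve(a);                  {a = (i, j) has step 2Δ}
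begin
    δ_a := Δ;
    choose σ ∈ {−1, 0, 1} minimizing C_a^π(x_a + σΔ);
    x_a := x_a + σΔ;
    if σ = 1 then augment Δ units along path(j, i);
    if σ = −1 then augment Δ units along path(i, j);
end;
```

**Figure 1.** Finding a path and halving a step.

The next lemma does not require $x$ to satisfy mass balance.

**Lemma 2.** *Suppose that all arcs are stable and that path$(p,q)$ returns $P$. Then all arcs are still stable, and every copy on $P$ has length zero. All arcs remain stable if we next augment $\theta$ units along $P$, where $0\le\theta\le\min_a\delta_a$.*

**Proof.** Put $h(i)=\min\{d(i),d(q)\}$. A copy from $i$ to $j$ of length $\ell\ge0$ acquires the length $\ell+h(i)-h(j)$. This is nonnegative because $d(j)\le d(i)+\ell$. It is zero on $P$, where $h=d$ and that inequality is tight.

Let $P$ use a copy of $a$. Then $C_a^\pi$ has the same value at both ends of the corresponding interval $I$, which is $[x_a,x_a+\delta_a]$ or $[x_a-\delta_a,x_a]$. By convexity, $C_a^\pi$ is at most this value on $I$, and at least this value outside the interior of $I$. The new flow $z$ on $a$ lies in $I$, and neither $z-\delta_a$ nor $z+\delta_a$ lies in its interior. So $a$ remains stable. ♦

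**Lemma 3.** *Suppose that $x$ is a $\Delta$-flow, all arcs are stable, all steps are at least $\Delta$, and $\delta_a=2\Delta$. Then halve$(a)$ yields a $\Delta$-flow of the same value, and all arcs are again stable.*

**Proof.** Consider $C_a^\pi$ at the five points $x_a$, $x_a\pm\Delta$ and $x_a\pm2\Delta$. By stability, the two outer points are no better than the center. So the best of the middle three is the best of all five. Its two neighbors are among the five, and hence moving to it makes $a$ stable with step $\Delta$.

If $x_a$ has moved, the copy of $a$ that would move it back is in the residual network. So the requested path exists, and Lemma 2 preserves stability. The move and the augmentation together send $\Delta$ units around a closed walk, which changes no node's net inflow. ♦

## 4. CAPACITY SCALING ALGORITHM

Figure 2 gives the algorithm. We call an iteration of the outer loop a *phase*. A flow is *$\Delta$-optimal* if it has the greatest value among the affordable $\Delta$-flows.

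```
algorithm scaling;
begin
    Δ := the least power of 2 greater than U;
    x := 0;  π := 0;  δ_a := Δ for every arc a;
    while Δ > 1 do
    begin
        Δ := Δ/2;
        for every arc a do halve(a);
        while path(s, t) returns a path P and then C(x) + λΔ ≤ D do
            augment Δ units along P;
    end;
end;
```

**Figure 2.** The scaling algorithm for linear and convex costs.

To bound the inner while loop, we use the flow decomposition of Ford and Fulkerson [1962]. Take a flow $y$ and reverse the arcs on which it is negative. If its support is nonempty, the support contains a directed cycle or, failing that, a maximal directed path. By mass balance, such a path joins $s$ and $t$, in one direction or the other. Subtract as much flow as possible along this cycle or path, which empties an arc, and repeat.

This writes $y$ as a sum of at most $m$ path and cycle flows, each agreeing in sign with $y$ on every arc that it uses. If $y$ is a $\Delta$-flow, the amounts they carry are multiples of $\Delta$.

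**Lemma 4.** *For every $\Delta$-flow $y$ there is a $2\Delta$-flow $z$ with $C(z)\le C(y)$ and $v(z)\ge v(y)-m\Delta$.*

**Proof.** Round each amount in the decomposition of $y$ down to a multiple of $2\Delta$, and let $z$ be the resulting flow. Each of at most $m$ amounts falls by at most $\Delta$, so $v(z)\ge v(y)-m\Delta$.

On each arc, $z_a=\mu y_a$ for some $\mu\in[0,1]$. Since $C_a$ is convex and vanishes at zero,

$$C_a(z_a)+C_a(y_a-z_a)\le \mu\, C_a(y_a)+(1-\mu)\,C_a(y_a)=C_a(y_a).$$

Sum over the arcs, and use $C(y-z)\ge0$ from Assumption 3. ♦

**Lemma 5.** *Initially and after each phase, $x$ is $\Delta$-optimal and every arc is stable with step $\Delta$. Each phase calls path at most $2m+1$ times.*

**Proof.** Initially $\Delta>U$, so zero is the only $\Delta$-flow and the residual network has no arcs. The zero flow is affordable because $D\ge0$.

Now let a phase start from a $2\Delta$-optimal flow $x'$. By Lemma 3, the $m$ halvings give a $\Delta$-flow $x$ of value $v(x')$, with every arc stable with step $\Delta$. Taking $y=x'$ in (3) gives $C(x)\le C(x')\le D$.

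By Lemma 2, each augmentation in the inner while loop preserves stability and uses only copies of length zero. By (2), it therefore adds exactly $\lambda\Delta$ to the cost, so $x$ stays affordable. It also adds $\Delta$ to the value. By Lemma 4, no affordable $\Delta$-flow has value above $v(x')+m\Delta$. Hence there are at most $m$ augmentations, and the phase makes at most $m+(m+1)$ calls.

The loop stops in one of two ways.

*(a) There is no path.* Let $R$ be the set of nodes reachable from $s$ in the residual network. Then $x_a+\Delta>u_a$ on the arcs leaving $R$, and $x_a-\Delta<l_a$ on the arcs entering $R$. No $\Delta$-flow has a greater net outflow from $R$, so none has a greater value.

*(b) $C(x)+\lambda\Delta>D$.* Then $\lambda>0$. By (3), any $\Delta$-flow of greater value costs at least $C(x)+\lambda\Delta$, and so is not affordable.

In both cases $x$ is $\Delta$-optimal. ♦

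The last phase has $\Delta=1$, so it ends with an optimal integer flow $x$. If it stops in case (a), the arcs crossing the cut are at their bounds, and $x$ is also an optimal real flow.

If it stops in case (b), augment a further $\theta=(D-C(x))/\lambda\in[0,1)$ units along the last path $P$. The reduced costs are constant on the unit intervals involved, so by (2) the new flow costs exactly $D$. Its value is $v(x)+\theta$, and by (3) no affordable flow has a greater value. We have proved the following.

**Theorem 1.** *Under Assumptions 1–3, the scaling algorithm finds an optimal integer flow and an optimal real flow for (1) with at most $(2m+1)(\lfloor\log_2U\rfloor+1)$ shortest path computations, and so in $O(m\log U\;S(n,m))$ time. The optimal integer value is the floor of the optimal real value.* ♦

**Theorem 2.** *Suppose that $l=0$, the capacities are integer or infinite, the costs are linear with nonnegative integer coefficients, every directed path from $s$ to $t$ has positive cost, and $D\ge0$. Then an optimal integer flow and an optimal real flow can be found in $O(m\log D\;S(n,m))$ time.*

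**Proof.** Decompose any affordable flow, and keep only the paths from $s$ to $t$. This preserves integrality, does not lower the value and does not raise the cost. Each unit now costs at least 1, so no arc carries more than $D$. We may therefore cap all capacities at $U=\max\{1,\lceil D\rceil\}$ and apply Theorem 1. ♦

**Remark.** Lemma 4 accounts for the finer grid and the larger usable capacities together, and both effects matter. Take two parallel arcs from $s$ to $t$, with capacities 1 and 4 and unit costs 1 and 3, and let $D=4$. The 2-optimal value is 0 and the 1-optimal value is 2, although only one rounded capacity increases, and only by 1. So the one-arc step in the proof of Lemma 3 of Ahuja and Orlin [1993] needs adjustment. The statement of their lemma is correct and follows from Lemma 4.

## 5. NEGATIVE COSTS AND INFINITE CAPACITIES

Like Ahuja and Orlin, we handle negative costs by first moving to a cheapest flow. The halving procedure already finds one.

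**Theorem 3.** *Under Assumptions 1 and 2, and for any $D$, one can find an optimal integer flow and an optimal real flow for (1), or determine that no flow is affordable, in $O(m\log U\;S(n,m))$ time. When (1) is feasible, the optimal integer value is the floor of the optimal real value.*

**Proof.** Merge $s$ and $t$ into one node. This changes neither the set of flows nor their costs, and it forces $\lambda=0$. Run the algorithm on the merged network without the inner while loop. Lemmas 1–3 do not use Assumption 3, so the result is an integer flow $x^0$ with $C(x^0)\le C(y)$ for every flow $y$.

If $C(x^0)>D$, no flow is affordable. Otherwise return to $G$ and measure flows from $x^0$. The new costs are $C_a(x_a^0+z)-C_a(x_a^0)$, the new bounds are $l_a-x^0_a$ and $u_a-x^0_a$, and the new budget is $D-C(x^0)$. This instance satisfies Assumptions 1–3 with the same $U$. Apply Theorem 1 and add $x^0$ to the answers. ♦

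**Theorem 4.** *Suppose that $l=0$, the capacities are integer or infinite, and the costs are linear with integer coefficients of any sign. Let $M$ be an integer upper bound on $n$, $m$, $|D|$, the $|c_a|$ and the finite capacities. In $O(m\log M\;S(n,m))$ time, one can find an optimal integer flow and an optimal real flow, or determine that (1) is infeasible or unbounded.*

**Proof.** The affordable flows form a polyhedron in the nonnegative orthant. If it is nonempty it has a vertex, and a finite optimum is attained at a vertex. A vertex solves a nonsingular system of $m$ equations whose integer coefficient matrix is totally unimodular apart from the budget row.

Apply Cramer's rule. The denominator is a nonzero integer. Expanding the numerator along the right-hand-side column, and then along the budget row if it is present, bounds its absolute value by $(mM)^2$. So every entry of a vertex is at most $B=M^4$.

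Apply Theorem 3 twice, replacing the infinite capacities first by $B$ and then by $B+1$. The original problem is feasible exactly when the first capped problem is. If it has a finite optimum $v^*$, both capped problems have real optimum $v^*$. The first run then gives flows of values $v^*$ and $\lfloor v^*\rfloor$, which are optimal.

If the original problem is unbounded, move slightly from the first real optimum toward an affordable flow of greater value. The result respects the cap $B+1$, so the second real optimum exceeds the first. Comparing the two optima therefore detects unboundedness. ♦
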